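# Efficient Stacking and Adaptive Pruning Cannot Beat Boosted Ordering in the Worst Case, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble pruning trades validation error against the number of base classifiers. Suppose that a pool contains $k$ binary classifiers whose majority vote has margin $\theta$ on every validation example. A greedy ordering with repetition, boost-by-majority, then reaches error $\Phi(-\theta\sqrt t)+O(\sqrt\theta)$ with $t$ classifiers, where $\Phi$ is the standard normal distribution function. For $\theta\ll k^{-1/2}$ this curve is far from the true Pareto front, which has zero error at size $k$. We prove that it is nevertheless the best worst-case guarantee available in polynomial time, up to any additive constant. The result assumes the randomized Exponential Time Hypothesis (ETH) and holds for $\theta=k^{\gamma-1}$ with any fixed rational $\gamma\in(0,1/2)$. It is not limited to voting. It covers every predictor that sees an example through $t$ base classifiers, even if they are chosen adaptively for each example and combined by an arbitrary rule. The main tool is a new agreement theorem for signed combinations of local solutions of a formula.

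## Introduction

Ensemble pruning (Zhou, Wu, and Tang 2002) keeps a part of a trained ensemble, so that predictions become cheaper and remain accurate. Ordering-based methods add base classifiers greedily. Qian, Yu, and Zhou (2015) instead treated error and size as two objectives and proposed Pareto Ensemble Pruning (PEP). They proved that PEP matches the ordering method with the same objective in expected polynomial time. They also gave pools in which PEP finds a perfect vote of three classifiers that the ordering misses. This leaves a general question. When a small perfect sub-ensemble exists, how much better than an ordering can an efficient method be?

An ordering could be improved in three ways. One can search harder, as PEP does. One can replace the vote by a learned combiner, which is stacking (Wolpert 1992). One can also decide for each example which classifiers to evaluate, based on the answers seen so far, as in instance-based pruning (Hernández-Lobato, Martínez-Muñoz, and Suárez 2009). The combiner can matter greatly. Boosting uses about $\theta^{-2}$ voters at margin $\theta$, but for base classes of bounded VC dimension a more complex combiner needs only $\tilde O(\theta^{-1})$ classifiers (Alon et al. 2021).

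Earlier lower bounds do not answer the question. The bounds for boosting (Freund 1995; Grønlund, Larsen, and Mathiasen 2019) use an adversarial weak learner, or a pool in which no small good ensemble exists. Hardness results for sparse votes and sparse linear models (Amaldi and Kann 1998; Nock 2002; Foster, Karloff, and Thaler 2015; Lin, Mirrokni, and Woodruff 2026) concern linear combiners. Strong hardness results for learning decision trees (Koch, Strassle, and Tan 2023) use targets built from parities rather than a majority vote.

This paper determines the worst-case answer, under randomized ETH. Let the pool contain a vote of $k$ classifiers with margin $\theta=k^{\gamma-1}$, for a fixed rational $\gamma\in(0,1/2)$. We show that the three improvements together cannot, in polynomial time, guarantee an error below the ordering's curve $\Phi(-\theta\sqrt t)$ by any constant. The constant in front of $\theta\sqrt t$ is thus exact. In particular, if only a perfect vote of size $k$ is promised, then $O(k^2)$ classifiers per example give any small constant error, while $k^{2-\Omega(1)}$ cannot guarantee a constant advantage over guessing.

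The reduction starts from the random clause subsets of Dinur and Manurangsi (2018) and Manurangsi (2020). Their agreement theorems concern one local solution per subset. We need lists that are much longer than the number of subsets and carry weights of either sign, and we prove such a theorem with a sharp constant.

The following sections define the problem, give the analysis, and conclude.

## The Pruning Problem

We are given a validation set $D=\{(\boldsymbol x_j,y_j)\}_{j=1}^m$ with labels in $\{-1,1\}$ and a pool $H$ of $n$ classifiers with values in $\{-1,1\}$. The input consists of the labels and the table of votes, whose size is $N=mn$. Errors are measured on $D$ unless another distribution is named.

**Definition 1** (Margin). *A $(k,\theta)$-ensemble is a set $S\subseteq H$ of $k$ classifiers with $y_j\sum_{h\in S}h(\boldsymbol x_j)\ge\theta k$ for every $j$. A $(k,1/k)$-ensemble is called perfect.*

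**Definition 2** (Cost). *A predictor of cost $t$ is a deterministic procedure that learns about an example only by evaluating classifiers of $H$ on it, makes at most $t$ evaluations, and outputs a label. Equivalently, it is a decision tree of depth at most $t$ over $H$.*

A pruned ensemble of size $t$ has cost $t$ under any combiner, including a vote with signed weights, a neural network or a lookup table. An adaptive predictor of cost $t$ may store the entire pool.

The ordering that we use is boost-by-majority (Freund 1995). As in (Caruana et al. 2004), it may select a classifier repeatedly. Let $Y_r$ be a sum of $r$ independent signs of mean $\theta$, and put $B_r(z)=\Pr(z+Y_r<0)+\frac12\Pr(z+Y_r=0)$.

**Algorithm 1** (Boosted Ordering). *The input is $D$, $H$, a margin $\theta$ and a size $t$.*

1. Set $z_j=0$ for all $j$.
2. **For** $l=1,\dots,t$, choose $h_l\in H$ minimizing $\sum_jB_{t-l}(z_j+y_jh_l(\boldsymbol x_j))$, and add $y_jh_l(\boldsymbol x_j)$ to each $z_j$.
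3. **Output** the majority vote of $h_1,\dots,h_t$, giving all ties the better constant label.

Randomized ETH states that bounded-error randomized algorithms need time $2^{\Omega(v)}$ for 3-SAT on $v$ variables. We use it through a consequence of the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the quasilinear PCP theorem (Dinur 2007).

**Fact 1.** *There is a constant $\rho>0$ with the following property. Call a 3-CNF formula with $M$ clauses far if every assignment violates more than $\rho M$ of them. Under randomized ETH, for no constant $a>0$ can a randomized algorithm distinguish satisfiable formulas from far ones in time $2^{O(M^{1-a})}$.*

## Theoretical Analysis

We first recall the guarantee of Algorithm 1. We then state the matching lower bound and prove it in the remaining subsections.

### Ordering Can Reach the Gaussian Curve

Theorem 1 is due to Freund (1995). We include the short proof in the present notation.

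**Theorem 1.** *If $H$ contains a $(k,\theta)$-ensemble with $0<\theta\le1/2$, then Algorithm 1 has error at most*
$$B_t(0)\le\min\{\Phi(-\theta\sqrt t)+O(\sqrt\theta),\ e^{-\theta^2t/2}\}.$$

*Proof.* A random member of the ensemble is correct on each example with probability at least $(1+\theta)/2$, and $B_r$ is nonincreasing. For that member, the expectation of $B_{t-l}(z_j+y_jh(\boldsymbol x_j))$ is at most $B_{t-l+1}(z_j)$. So the objective in step 2 never increases, and the final error is at most $B_t(0)$.

Hoeffding's inequality gives the exponential bound. The Gaussian bound follows from $B_t(0)\le1/2$ when $t\le1/\theta$, and from the Berry–Esseen theorem otherwise. □

### No Efficient Method Can Do Better

**Theorem 2.** *Assume randomized ETH. For every rational $\gamma\in(0,1/2)$ and every $\delta\in(0,1/2)$ there is $c>0$ with the following property. No randomized algorithm with input $(D,H,k)$ and running time $N^{O(k^c)}$ distinguishes the following cases for all sufficiently large $k$, where $\theta=k^{\gamma-1}$.*

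- *Yes: $H$ contains a $(k,\theta)$-ensemble.*
- *No: for every $t$, every predictor of cost $t$ has error at least $\Phi(-\theta\sqrt t)-\delta$.*

Call a pruning method *efficient* if it runs in randomized polynomial time and its output can be evaluated in polynomial time. PEP with a polynomial budget and any polynomial-time objective is an example. A guarantee below is required to hold with probability $2/3$.

**Corollary 1.** *Assume randomized ETH, and fix $\gamma$ and $\delta$ as in Theorem 2.*

1. *No efficient method is guaranteed, on pools containing a $(k,\theta)$-ensemble with $\theta=k^{\gamma-1}$, to output some $t$ and a predictor of cost $t$ with error at most $\Phi(-\theta\sqrt t)-\delta$.*
2. *No efficient method is guaranteed, on pools containing a perfect ensemble of size $k$, to output a predictor with error at most $1/2-\delta$ that evaluates at most $k^{2-\gamma}$ classifiers per example on average.*

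*Proof.* For part 1, run the predictor on $D$, cut off after $t$ evaluations, and measure its error. This distinguishes the cases of Theorem 2 with $\delta/2$ in place of $\delta$.

For part 2, cut off after $t=\lceil k^{2-\gamma/2}\rceil$ evaluations. By Markov's inequality this changes the error by at most $k^{-\gamma/2}$. Apply Theorem 2 with $\gamma/8$ and $\delta/2$, for which $\theta\sqrt t\to0$. □

The idea for Theorem 2 is to give every local solution of a formula a block of classifiers. The votes in a block average to a small multiple of the label plus noise. If the formula is satisfiable, the noise cancels exactly over the blocks of a satisfying assignment. Encoding consistency by cancelling vectors goes back to Arora et al. (1997). If the formula is far, we show that a short signed combination of blocks cannot keep the signal and cancel the noise. Reading much of a block then gains nothing, and the other queries are worth no more than independent voters of bias $\theta$.

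We now fix the parameters. Let $\Phi(-z_0)=\delta$, and let $\varepsilon\le1/8$ be a power of $1/2$ with
$$\frac{z_0+\sqrt{2\varepsilon}}{1-4\varepsilon}\le z_0+\delta.\tag{1}$$
Let $p\ge\max\{64,2/\gamma\}$ be an even integer and $\ell=32p/\varepsilon^4$. These are constants. For a formula with $M$ clauses, let $q$ be the largest power of $2^{2^\ell}$ with $q^{6p}\le M$, and put
$$\alpha=q^{-2^{-\ell}},\quad R=q^p,\quad T=R^2,\quad k=qR,\quad\sigma=q/\sqrt R,\quad\theta=k^{\gamma-1}.$$
Let $\theta'$ be a multiple of $1/R$ in $[\theta+1/R,\theta+3/R]$. Throughout, $M$ is sufficiently large and $o(1)$ refers to $M\to\infty$. Note that $M\ge T^3$, $\theta R\ge q$ and $\theta'/\theta\to1$.

**Algorithm 2** (Reduction). *The input is a 3-CNF formula with $M$ clauses.*

1. Give each clause $C$ a set $I_C\subseteq[q]$ containing each index independently with probability $\alpha$. Let $X_i$ be the set of variables in the clauses with $i\in I_C$. A *view of group $i$* is a pair $u=(i,a)$, where $a$ is an assignment to $X_i$ satisfying these clauses.
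2. Form a matrix $A$ with one column $A_u$ per view. Its rows are the triples $(i,j,c)$, where $i<j$ and $c$ is an assignment to $X_i\cap X_j$. For $u=(i,a)$, put $+1$ in row $(i,j,a|_{X_i\cap X_j})$ for every $j>i$, put $-1$ in row $(j,i,a|_{X_i\cap X_j})$ for every $j<i$, and put $0$ elsewhere.
3. Let $H$ consist of a block of $R$ classifiers for each view.
4. Draw $m=\lceil2\delta^{-2}(2^T\ln(2n)+5)\rceil$ independent examples from the following distribution $\mathcal D$.
   - Draw a uniform label $y$ and a standard Gaussian vector $\xi$ indexed by the rows of $A$. Let $\bar\xi$ be $\xi$ with each coordinate clipped to $[-q,q]$.
   - For each view $u$, let $S_u$ be the even integer nearest to $R(\theta'y+\sigma\langle A_u,\bar\xi\rangle)$, with ties rounded up.
   - Independently for each $u$, let the votes of its block be a uniformly random vector in $\{-1,1\}^R$ with sum $S_u$.

Each column has $q-1$ nonzero entries. Hence
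$$|S_u|\le R\theta'+q^3\sqrt R+1\le R^{0.55},\tag{2}$$
and the last step is well defined.

### Few Views Cannot Agree

Lemma 2 will show that short lists of views of a far formula rarely agree. It rests on a fact about coloured graphs. Call a set $I$ of colours *linking* for a nonempty vertex-coloured graph if any two vertices, equal or not, are joined by a walk whose interior is nonempty and uses only colours in $I$. Supersets of linking sets are linking.

The proof of Lemma 1 passes to an expanding subgraph and samples colours in rounds. Both ideas are familiar from extremal graph theory (Komlós and Szemerédi 1996; Tomon 2024). We also use Cheeger's inequality: a reversible Markov chain with conductance $\phi$ has spectral gap at least $\phi^2/2$ (Sinclair and Jerrum 1989).

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $V$ be a nonempty set of at most $T$ vertices, with colour classes $V_j$ and weights $\mu(u)>0$. Let $g\ge0$ be symmetric edge weights without loops, extended to pairs of sets by summation. Suppose that*
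$$g(u,V_j)\le\mu(u)\ \text{ for all }u,j,\qquad g(V,V)\ge d\,\mu(V).$$
*If $C_0\ln^7T/d\le\beta\le1$, then the graph of positive edges has a subgraph for which a random set, containing each colour independently with probability $\beta$, is linking with probability at least $1-1/T$.*

*Proof.* **An expanding subgraph.** Write $g(U)=g(U,U)$, and let $g_0$ be the initial value of $g(V)$. Delete all edges of weight below $g_0/(2T^2)$. Afterwards $g(V)\ge g_0/2$. Put $\kappa=1/\ln T$, and choose a nonempty $U\subseteq V$ maximizing $g(U)^{1-\kappa}/\mu(U)$. Then $U$ contains an edge, so $g(U)\ge g(V)/T^2$ and
$$\frac{g(U)}{\mu(U)}\ge\Big(\frac{g(U)}{g(V)}\Big)^{\kappa}\frac{g(V)}{\mu(V)}\ge\frac d{2e^2}.$$
By maximality, every $U'\subseteq U$ satisfies
$$\frac{g(U')}{g(U)}\le\Big(\frac{g(U')}{g(U)}\Big)^{1-\kappa}\le\frac{\mu(U')}{\mu(U)}.\tag{3}$$
Taking $U'=U\setminus\{u\}$ gives $g(u,U)\ge\mu(u)g(U)/(2\mu(U))\ge d_0\mu(u)$, where $d_0=d/30$.

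Split $U$ into nonempty parts $U_1,U_2$. Put $a_i=g(U_i)/g(U)$, with $a_1\le a_2$, and $a_{12}=g(U_1,U_2)/g(U)$. Since $a_1\le1/2$, Eq. (3) gives
$$2^\kappa a_1+a_2\le a_1^{1-\kappa}+a_2^{1-\kappa}\le1=a_1+a_2+2a_{12}.$$
Thus $a_{12}\ge\kappa a_1/3$, and the cut has conductance $a_{12}/(a_1+a_{12})\ge\kappa/4$.

Consider the chain $P(u,v)=g(u,v)/g(u,U)$ on $U$. Its gap is at least $\lambda=\kappa^2/32$. Its stationary law satisfies $\pi(u)\ge1/(2T^2)$. Also $P(u,V_j)\le1/d_0$ for all $u,j$.

Below, norms and means are taken under $\pi$, and $\mathbf 1_j$ is the indicator of colour $j$. Cauchy–Schwarz and reversibility, respectively, give for $f\ge0$
$$\|P(\mathbf 1_jf)\|^2\le\|\mathbf 1_jf\|^2/d_0,\qquad\langle\mathbf 1_j,Pf\rangle\le\langle1,f\rangle/d_0.\tag{4}$$

**Sampling colours.** Let $s=\lceil4\lambda^{-1}\ln(2000T^2)\rceil$, $\beta_0=250s/d_0$ and $\omega=1/(4\beta_0d_0)=1/(1000s)$. For a suitable $C_0$ we have $\lceil3\ln T\rceil(s+1)\beta_0\le\beta$. Draw independent colour sets $I_1,\dots,I_{s+1}$ at rate $\beta_0$. For $u\in U$ define
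$$f_0(v)=\frac{P(u,v)}{\pi(v)},\qquad f_l=\frac12f_{l-1}+\frac1{2\beta_0}\sum_{j\in I_l}P(\mathbf 1_jf_{l-1}).$$
Every vertex in the support of $f_l$ is reached from $u$ by a walk of positive length whose interior colours lie in $I_1\cup\dots\cup I_l$.

Let $x_l=\langle1,f_l\rangle$ and $z_l=\|f_l-x_l\|^2$, so that $x_0=1$ and $z_0\le2T^2$. Each $f_l$ is the image under $P$ of a nonnegative function. Hence $\langle\mathbf 1_j,f_l\rangle\le x_l/d_0$ by Eq. (4).

Given $f_{l-1}$, the function $f_l$ equals $\frac12(f_{l-1}+Pf_{l-1})+\frac12\sum_j\zeta_jP(\mathbf 1_jf_{l-1})$. Here the $\zeta_j$ are independent, with mean zero and variance at most $1/\beta_0$. Therefore $\mathbb Ex_l=1$, and Eq. (4) gives
$$\mathbb Ex_l^2\le(1+\omega)\mathbb Ex_{l-1}^2,\qquad\mathbb Ez_l\le(1-\lambda/2)\mathbb Ez_{l-1}+\omega\,\mathbb E(z_{l-1}+x_{l-1}^2).$$
So $\mathbb Ex_l^2\le1.002$ for $l\le s$. As $\omega\le\lambda/4$, we also get $\mathbb Ez_s\le2T^2e^{-\lambda s/4}+8\omega/\lambda\le0.002$. Thus $\mathbb E\|f_s-1\|^2\le0.004$. By Markov's inequality, the support of $f_s$ has measure at least $3/4$ with probability at least $0.98$.

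For two starting vertices $u,u'$, the two supports share measure at least $1/2$ with probability at least $0.96$. Each colour has measure at most $1/d_0$, so the shared part then has at least $d_0/2$ colours. The set $I_{s+1}$ misses all of them with probability at most $e^{-125}$. Hence the required walk from $u$ to $u'$ exists with probability greater than $1-1/e$.

Repeat the experiment $\lceil3\ln T\rceil$ times and take a union bound over at most $T^2$ pairs. The union of all the sampled sets has rate at most $\beta$, which proves the lemma. □

For a measure $\nu$ on assignments, possibly signed, write $\nu|_Y$ for its marginal on the variables $Y$. For nonnegative measures $\nu,\nu'$ on assignments to $Y,Y'$, define their *overlap* by
$$\operatorname{ov}(\nu,\nu')=\sum_c\min\{\nu|_{Y\cap Y'}(c),\ \nu'|_{Y\cap Y'}(c)\}.$$

**Lemma 2.** *Let the formula be far, and let $q'\le T$. Give each clause $C$ an independent random set $I'_C\subseteq[q']$ of rate $\beta$. With probability at least $1-e^{-T^2}$, the following holds for all choices of $Y_i$ and $\nu_i$.*

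*For $i\in[q']$, let $Y_i$ contain the variables of all clauses with $i\in I'_C$, and let $\nu_i$ be a nonnegative measure on assignments to $Y_i$ that satisfy these clauses. If the supports have total size at most $T$, then*
$$\sum_{i\ne j}\operatorname{ov}(\nu_i,\nu_j)\le\frac{C_0\ln^7T}{\beta}\sum_i\|\nu_i\|_1.$$

*Proof.* Up to isomorphism, there are at most $e^{T^2}$ graphs on at most $T$ vertices with colours in $[q']$. Consider one for which a set of rate $\beta$ is linking with probability at least $1-1/T\ge1-\rho/2$. By Hoeffding's inequality, more than $\rho M$ of the sets $I'_C$ fail to be linking with probability at most $e^{-\rho^2M/2}$. Since $M\ge T^3$, with probability at least $1-e^{-T^2}$ this happens for none of these graphs. Assume this event.

Suppose that some measures violate the inequality. Let $V_i$ be the support of $\nu_i$, let $V$ be their disjoint union, and let $\mu=\nu_i$ on $V_i$. If $i\ne j$, and $u\in V_i$ and $v\in V_j$ have the same restriction $c$ to $Y_i\cap Y_j$, put
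$$g(u,v)=\frac{\mu(u)\mu(v)}{\max\{\nu_i|_{Y_i\cap Y_j}(c),\ \nu_j|_{Y_i\cap Y_j}(c)\}}.$$
Put $g(u,v)=0$ otherwise. Then $g(u,V_j)\le\mu(u)$ and $g(V,V)=\sum_{i\ne j}\operatorname{ov}(\nu_i,\nu_j)$. Lemma 1 and the assumed event give a subgraph $G$ for which $I'_C$ is linking for at least $(1-\rho)M$ clauses. Call these clauses good.

Let $z$ be a variable of a good clause $C$. Any two vertices of $G$ that assign $z$ are joined by a walk with interior colours in $I'_C$. All vertices of this walk assign $z$, and adjacent vertices agree on their common variables. So all vertices of $G$ that assign $z$ give it the same value.

These values satisfy every good clause $C$, since $G$ has a vertex with a colour in $I'_C$. This contradicts the formula being far. □

### Signed Weights Cannot Cancel the Noise

A general combiner can subtract one block from another, so we need signed weights. Lemma 2 cannot simply be applied to their absolute values, because almost all of the mass may cancel within one group. We avoid this by projecting onto intersections of $1,2,4,\dots$ groups. A truncated mass lies between $1$ and $T$ and decreases along these projections, so at some level it decreases slowly.

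**Lemma 3.** *If the formula is far, then with probability $1-o(1)$ over step 1 of Algorithm 2, every real vector $w$ supported on at most $T$ views satisfies*
$$\|Aw\|_1\ge(1-3\varepsilon)(q-1)\Big|\sum_uw_u\Big|.\tag{5}$$

The factor $q-1$ is attained by a single view, so the bound is sharp up to $1-3\varepsilon$.

*Proof.* Put $X_J=\bigcap_{i\in J}X_i$. Let $r\in\{1,2,4,\dots,2^{\ell-1}\}$, and consider a partition of $[q]$ into $q'=q/r$ parts of size $r$. The parts contained in $I_C$ form a random set of rate $\alpha^r\ge q^{-1/2}$. So Lemma 2 applies with the parts $J$ as colours and the $X_J$ as variable sets. There are at most $\ell\,q!$ such partitions, and we assume its conclusion for all of them.

Regard the part of $w$ in group $i$ as a signed measure $w_i$ with total mass $W_i$. Put
$$\Delta_{ij}=\big\|w_i|_{X_i\cap X_j}-w_j|_{X_i\cap X_j}\big\|_1,$$
so that $\|Aw\|_1=\sum_{i<j}\Delta_{ij}$. Call a pair *close* if $\Delta_{ij}<(1-\varepsilon)(|W_i|+|W_j|)$. Since $\Delta_{ij}\ge|W_i-W_j|$, the masses of a close pair have the same sign, and
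$$\min\{|W_i|,|W_j|\}>\tfrac\varepsilon2(|W_i|+|W_j|).\tag{6}$$
We will show that at most an $\varepsilon^4$ fraction of the pairs are close.

**Truncation.** For $i\in J$ with $W_i\ne0$, define
$$\nu_{i,J}(c)=\min\Big\{\frac{\big|w_i|_{X_J}(c)\big|}{|W_i|},\,1\Big\},\qquad F(i,J)=\|\nu_{i,J}\|_1.$$
The function $x\mapsto\min\{|x|,1\}$ is subadditive. Hence $1\le F(i,J)\le T$. For $J\subseteq K$ it also gives $\nu_{i,J}|_{X_K}\ge\nu_{i,K}$ pointwise, and so $F(i,K)\le F(i,J)$. If $W_i=0$, set $\nu_{i,J}=0$ and $F(i,J)=1$.

For a close pair $i,j\in K$ we claim that
$$\operatorname{ov}(\nu_{i,K},\nu_{j,K})\ge\tfrac{\varepsilon^2}6\max\{F(i,K),F(j,K)\}.\tag{7}$$
Let $\eta$ and $\eta'$ be the marginals of $w_i$ and $w_j$ on $X_K$, divided by $W_i+W_j$. Their masses add up to $1$, and $\|\eta-\eta'\|_1<1-\varepsilon$. Thus $\sum_c\min\{\eta(c),\eta'(c)\}>\varepsilon/2$, and
$$O:=\sum_c\min\{|\eta(c)|,|\eta'(c)|,1\}\ge\varepsilon/2.$$
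The overlap in Eq. (7) is at least $O$. By Eq. (6),
$$F(i,K)\le\frac2\varepsilon\sum_c\min\{|\eta(c)|,1\}\le\frac2\varepsilon\big(O+\|\eta-\eta'\|_1\big)\le\frac{6\,O}{\varepsilon^2}.$$
The same holds for $j$, which proves Eq. (7).

**Choosing a level.** Let $\Psi(r)=\mathbb E\ln F(i,J)$, where $J$ is a uniform $r$-set and $i$ is uniform in $J$. Since $0\le\Psi\le\ln T$, some $r\in\{1,2,4,\dots,2^{\ell-1}\}$ has
$$\Psi(r)-\Psi(2r)\le\frac{\ln T}\ell=\frac{\varepsilon^4\ln q}{16}.$$
Take a uniformly random ordered partition into parts of size $r$, with a uniformly random leader in each part. Let $J,J'$ be the parts in two given positions, let $i,j$ be their leaders, and put $K=J\cup J'$. The variable $\ln F(i,J)-\ln F(i,K)$ is nonnegative, with mean $\Psi(r)-\Psi(2r)$. By Markov's inequality, $F(i,K)\ge q^{-1/4}F(i,J)$ except with probability $\varepsilon^4/4$. The same holds for $j$ and $J'$.

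Suppose that more than an $\varepsilon^4$ fraction of the pairs are close. Then, with probability at least $\varepsilon^4/2$, the pair $i,j$ is close and both inequalities hold. In that case Eq. (7) gives
$$\operatorname{ov}\Big(\frac{\nu_{i,J}}{F(i,J)},\frac{\nu_{j,J'}}{F(j,J')}\Big)\ge\frac{\varepsilon^2}6q^{-1/4}.$$
So for some partition and leaders, the overlaps of these normalized measures sum to at least $q'(q'-1)\varepsilon^6q^{-1/4}/12$.

These measures have total mass at most $q'$ and total support at most $T$. Their atoms are restrictions of views of the leaders, so they satisfy the required clauses. Lemma 2 bounds the same sum by $q'C_0\sqrt q\ln^7T$. This is a contradiction for large $q$, because $q'\ge q/2^\ell$.

**Summing.** Put $W=\sum_i|W_i|$. By Eq. (6) and Cauchy–Schwarz,
$$\sum_{\text{close }i<j}(|W_i|+|W_j|)\le\frac2\varepsilon\sum_{\text{close }i<j}\sqrt{|W_iW_j|}\le\frac2\varepsilon\sqrt{\frac{\varepsilon^4q^2}2\cdot\frac{W^2}2}=\varepsilon qW.$$
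The sum of $|W_i|+|W_j|$ over all pairs is $(q-1)W$. The pairs that are not close therefore contribute at least $(1-\varepsilon)(1-2\varepsilon)(q-1)W$ to $\|Aw\|_1$. This implies Eq. (5). □

### Adaptive Queries Cannot Beat Independent Voters

Lemma 5 turns Eq. (5) into a bound for all predictors. Its proof simulates a predictor by Gaussian measurements, to which the following standard likelihood argument applies.

**Lemma 4.** *Let $y$ be a uniform sign and $\zeta$ an independent standard Gaussian vector. A randomized observer adaptively chooses a bounded number of vectors $v_l$ and sees $\theta'y+\langle v_l,\zeta\rangle$. Suppose that, on every run and for all real $w_l$,*
$$\theta'\Big|\sum_lw_l\Big|\le z\,\Big\|\sum_lw_lv_l\Big\|_2,$$
*where $z>0$ is fixed. Then the observer's guess of $y$ is wrong with probability at least $\Phi(-z)$.*

*Proof.* Fix the observer's randomness. If $v_l$ is a linear combination of earlier vectors, the hypothesis forces the coefficients to sum to one. The result of that measurement is then determined by earlier results, and we discard it.

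Apply Gram–Schmidt to the other vectors, obtaining orthonormal vectors $e_l=\sum_{j\le l}w^{(l)}_jv_j$. The observations are equivalent to
$$G_l=g_ly+\langle e_l,\zeta\rangle,\qquad g_l=\theta'\sum_jw_j^{(l)}.$$
Both $e_l$ and $g_l$ are determined by earlier observations. By rotation invariance, $\langle e_l,\zeta\rangle$ is standard normal given these observations and $y$.

The hypothesis applied to $\sum_lg_lw^{(l)}$ gives $\sum_lg_l^2\le z^2$. Give the observer one more observation, with fresh noise, that makes this sum exactly $z^2$. The log-likelihood ratio of the two labels is $2\sum_lg_lG_l$. Given $y$, successive conditioning shows that
$$\mathbb E\exp\Big(s\sum_lg_l(G_l-g_ly)-\frac{s^2z^2}2\Big)=1\quad\text{for all real }s.$$
So $\sum_lg_lG_l$ is normal with mean $yz^2$ and variance $z^2$. The optimal guess is its sign, which is wrong with probability $\Phi(-z)$. □

**Lemma 5.** *Suppose that the conclusion of Lemma 3 holds. Then for every $t\le z_0^2/\theta^2$, every predictor of cost $t$ has error at least $\Phi(-\theta\sqrt t)-\delta/2$ under $\mathcal D$.*

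*Proof.* Note that $t\le z_0^2R^2/q^2\le T$. All $o(1)$ terms below are uniform in $t$ and in the predictor. We may assume that no classifier is evaluated twice. Put $Z_u=\theta'y+\sigma\langle A_u,\xi\rangle$, without clipping.

Condition on $y$ and $\xi$. If $j$ votes of block $u$ have been read and their sum is $s$, the next vote read from it has mean
$$b=\frac{S_u-s}{R-j}.$$
Call this query *light* if $j<\varepsilon R$, and *heavy* otherwise.

**An ideal process.** In the ideal process, a light query is answered by a sign with mean $\tanh b^*$, where
$$b^*=\frac{RZ_u-s}{R-j}.$$
A heavy query is answered by the original rule, with $S_u$ replaced by the even integer nearest to $RZ_u$ and the mean truncated to $[-1,1]$.

To compare the processes, stop either one before a query to $u$ in two cases. The first is that $A_u$ involves a clipped coordinate. The second is that the query is light and $|S_u-s|>2R^{0.55}$.

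The real process stops with probability $o(1)$. For the first case, reveal each coordinate of $\xi$ when a queried view first involves it. At most $tq$ coordinates are revealed, each independent of the past, so the probability is at most $2tq\,e^{-q^2/2}$. For the second case, Eq. (2) shows that it requires $|s-jS_u/R|>R^{0.55}$. The votes of a block, in the order read, are samples without replacement. Hoeffding's (1963) inequality, applied to at most $t$ blocks and $R$ values of $j$, gives probability at most $2tR\exp(-R^{0.1}/2)$.

Before stopping, heavy answers have the same law in both processes. For light answers, $|b-b^*|\le2/R$ and $|b^*|\le5R^{-0.45}$, so
$$|b-\tanh b^*|\le2/R+|b^*|^3/3\le3/R.$$
The Kullback–Leibler divergence between the two answers is at most $(3/R)^2/(1-\tanh^2b^*)\le12/R^2$. By the chain rule and Pinsker's inequality, the stopped transcripts are at total variation distance at most $\sqrt{6t}/R=o(1)$. Hence the real error is at least the ideal error minus $o(1)$.

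**Simulation by Gaussian measurements.** An observer can answer all heavy queries to $u$ after one exact measurement of $Z_u$. At most $t/(\varepsilon R)$ views need this.

For a light query we use the Skorokhod embedding. Run a Brownian motion with drift $b^*$ from $0$ until it hits $\pm1$, and answer with the point hit. Without drift, this point is a uniform sign independent of the duration, and the duration has mean $1$ and variance $2/3$. By Girsanov's formula, with drift the answer has mean $\tanh b^*$. The duration then has density $\cosh(b^*)e^{-(b^*)^2\tau/2}$ at time $\tau$ relative to its driftless law, so it is stochastically smaller. By Chebyshev's inequality, the total duration of all light queries is at most $t+\varepsilon/\theta^2$, except with probability $t\theta^4/\varepsilon^2=o(1)$.

The observer can generate these motions on a time grid of mesh $\tau_0$. Measure $Z_u$ with fresh Gaussian noise of variance
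$$\frac{(R-j)^2}{R^2\tau_0}\ge\frac{(1-\varepsilon)^2}{\tau_0}.$$
If $Y$ is the result, then $\tau_0(RY-s)/(R-j)$ is an increment with mean $b^*\tau_0$ and variance $\tau_0$. The observer ends each motion at the first grid point outside $(-1,1)$ and answers with its sign. It gives up if the total duration would exceed $t+2\varepsilon/\theta^2$.

As $\tau_0\to0$, the signs and durations converge almost surely to those of the continuous motions. So for a small enough $\tau_0$, the observer reproduces the ideal prediction with probability $1-o(1)$.

**Bounding the information.** Fix a run of the observer. Let $\chi_l$ be the variance of the added noise in measurement $l$, with $\chi_l=0$ for exact measurements. Then
$$\sum_{\text{noisy }l}\frac1{\chi_l}\le\frac{t+2\varepsilon/\theta^2}{(1-\varepsilon)^2}.$$
Give the measurements real coefficients $w_l$. Let $\hat w_u$ be the sum of the coefficients of the measurements of $u$, so that $\hat w$ has support of size at most $t\le T$. In the notation of Lemma 4, with $\zeta$ consisting of $\xi$ and the standardized added noises,
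$$\Big\|\sum_lw_lv_l\Big\|_2^2=\sigma^2\|A\hat w\|_2^2+\sum_l\chi_lw_l^2.$$

The exactly measured views involve at most $(q-1)t/(\varepsilon R)$ rows of $A$. These rows contribute at most $(q-1)\sqrt{t/(\varepsilon R)}\,\|A\hat w\|_2$ to $\|A\hat w\|_1$. The other rows contribute at most $(q-1)\sum_{\text{noisy }l}|w_l|$. By Eq. (5), Cauchy–Schwarz and $\sigma^2R=q^2$,
$$(1-3\varepsilon)\Big|\sum_lw_l\Big|\le\sqrt{\frac t{\varepsilon R}}\,\|A\hat w\|_2+\sum_{\text{noisy }l}|w_l|\le\Big(\frac t{\varepsilon q^2}+\frac{t+2\varepsilon/\theta^2}{(1-\varepsilon)^2}\Big)^{1/2}\Big\|\sum_lw_lv_l\Big\|_2.$$
Thus Lemma 4 applies with
$$z\le\frac{\theta\sqrt t+\sqrt{2\varepsilon}}{1-4\varepsilon}+o(1)\le\theta\sqrt t+\delta+o(1),$$
where the last step uses Eq. (1) and $\theta\sqrt t\le z_0$. Since $\Phi'<0.4$, the real error is at least $\Phi(-\theta\sqrt t)-0.4\delta-o(1)$. □

**Proof of Theorem 2.** Run Algorithm 2 on a formula that is either satisfiable or far. If some group has no view, the formula is not satisfiable and we answer directly.

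Suppose that the formula is satisfiable. The restrictions of a satisfying assignment give views $u_1,\dots,u_q$ with $\sum_iA_{u_i}=0$. Their blocks contain $k=qR$ classifiers. Rounding changes each block sum by at most $1$, so on every example
$$y\sum_iS_{u_i}\ge qR\theta'-q\ge\theta k.$$
This is the Yes case.

Suppose that the formula is far. By Lemma 3, Lemma 5 applies with probability $1-o(1)$. There are at most $(2n)^{2^T}$ functions computed by predictors of cost at most $T$. By Hoeffding's inequality and the choice of $m$, with probability at least $1-e^{-5}$ none has validation error more than $\delta/2$ below its error under $\mathcal D$. This gives the No condition for $t\le z_0^2/\theta^2$. For larger $t$ it holds because $\Phi(-\theta\sqrt t)\le\delta$.

It remains to bound the time. With probability $1-o(1)$ every group has at most $2\alpha M$ clauses, and otherwise we give up. Then $n\le k\,2^{6\alpha M}$. Since $T\le M^{1/3}\le\alpha M$, both $N$ and the construction time are $2^{O(\alpha M)}$.

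Finite precision suffices, because only the integers $S_u$ are needed. The quantity rounded to $S_u$ is an exactly computable rational when all its Gaussians are clipped, and the rest of its law has density at most $1$. So $O(\log N)$ bits per Gaussian reproduce all the $S_u$ with probability $1-o(1)$.

Take $c=2^{-\ell-1}/(p+1)$, so that $k^c=\alpha^{-1/2}$. An algorithm with running time $N^{O(k^c)}$ would distinguish satisfiable from far formulas in time $2^{O(\sqrt\alpha M)}$. Since $q=\Theta(M^{1/(6p)})$, this is $2^{O(M^{1-a})}$ for a constant $a>0$, contradicting Fact 1. □

## Conclusion

We studied pools that contain a vote of $k$ classifiers with margin $\theta=k^{\gamma-1}$, for a fixed rational $\gamma\in(0,1/2)$. Under randomized ETH, the error that an efficient method can guarantee at cost $t$ is $\Phi(-\theta\sqrt t)$, up to an arbitrarily small additive constant. A greedy ordering with repetition attains this curve. Pareto search, stacking and adaptive evaluation cannot improve on it in the worst case, so a better guarantee for them must use further structure of the pool.

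The result has limits. It is additive and does not describe errors that tend to zero. The exponent $c$ is small, whereas exhaustive search takes time $N^{O(k)}$. In the hard instances $k$ is polylogarithmic in $N$, and the validation set is exponentially large in a power of $k$. Such a large set is unavoidable for arbitrary combiners. By the separation idea of Alon et al. (2021), $O(k\log m)$ greedily chosen classifiers separate all pairs of examples with opposite labels, and a lookup table on them has zero validation error.

Natural next questions are whether the curve remains exact at margin $1/k$, whether beating it needs nearly exhaustive time, and which properties of bagged pools allow it to be beaten.

## References

Alon, N.; Gonen, A.; Hazan, E.; and Moran, S. 2021. Boosting simple learners. In *Proceedings of STOC*. arXiv:2001.11704.

Amaldi, E., and Kann, V. 1998. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science* 209:237–260.

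Arora, S.; Babai, L.; Stern, J.; and Sweedyk, Z. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences* 54(2):317–331.

Caruana, R.; Niculescu-Mizil, A.; Crew, G.; and Ksikes, A. 2004. Ensemble selection from libraries of models. In *Proceedings of ICML*.

Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM* 54(3):12.

Dinur, I., and Manurangsi, P. 2018. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proceedings of ITCS*.

Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *Proceedings of COLT*.

Freund, Y. 1995. Boosting a weak learning algorithm by majority. *Information and Computation* 121(2):256–285.

Grønlund, A.; Larsen, K. G.; and Mathiasen, A. 2019. Optimal minimal margin maximization with boosting. In *Proceedings of ICML*. arXiv:1901.10789.

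Hernández-Lobato, D.; Martínez-Muñoz, G.; and Suárez, A. 2009. Statistical instance-based pruning in ensembles of independent classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 31(2):364–369.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

Koch, C.; Strassle, C.; and Tan, L.-Y. 2023. Superpolynomial lower bounds for decision tree learning and testing. In *Proceedings of SODA*.

Komlós, J., and Szemerédi, E. 1996. Topological cliques in graphs II. *Combinatorics, Probability and Computing* 5(1):79–90.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

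Manurangsi, P. 2020. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In *Proceedings of SODA*. arXiv:1910.11850.

Nock, R. 2002. Inducing interpretable voting classifiers without trading accuracy for simplicity: Theoretical results, approximation algorithms, and experiments. *Journal of Artificial Intelligence Research* 17:137–170.

Qian, C.; Yu, Y.; and Zhou, Z.-H. 2015. Pareto ensemble pruning. In *Proceedings of AAAI*.

Sinclair, A., and Jerrum, M. 1989. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82(1):93–133.

Tomon, I. 2024. Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*.

Wolpert, D. H. 1992. Stacked generalization. *Neural Networks* 5(2):241–259.

Zhou, Z.-H.; Wu, J.; and Tang, W. 2002. Ensembling neural networks: Many could be better than all. *Artificial Intelligence* 137:239–263.
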